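# Inference for the Strength of the Leverage Effect without a Volatility Model

Claude

*Autonomous unpublished manuscript*

## Abstract

We construct a lower confidence bound for the absolute leverage correlation from $n$ returns in one fixed window. The log-price is a continuous local martingale observed without noise. Our null hypothesis is that at most a fraction $\theta^2$ of its instantaneous variance comes from shocks on which volatility depends; $\theta=0$ is volatility–Brownian independence. For $\theta$ bounded away from one, coverage is asymptotically valid uniformly over all volatility processes, with no condition on their moments, smoothness or memory. When the variance is a regular Itô process with constant correlation $\rho\neq0$, the bound is within $O_p(n^{-1/5})$ of $|\rho|$. We prove that this rate is optimal at every smooth, nondegenerate one-factor diffusion model with $0<|\rho|<1$, including the driftless Heston model under the Feller condition. Any procedure that attains the familiar rate $n^{-1/4}$ at one such model has worst-case coverage tending to zero.

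## 1 Introduction

The *leverage effect* is usually summarized by the correlation $\rho$ between return shocks and volatility shocks. Its size is hard to measure. The sample correlation between returns and changes in realized variance shrinks toward zero at short horizons, which Aït-Sahalia, Fan and Li (2013) call the *leverage effect puzzle*. One cause is sampling noise in realized variance, and the standard remedy is to subtract its contribution.

Existing inference relies on assumptions about volatility dynamics. For Itô volatility, the return–variance covariation and the volatility of volatility are estimable at rate $n^{-1/4}$ (Wang and Mykland, 2014; Vetter, 2015), and Kalnina and Xiu (2017) treat the correlation. Hoffmann (2002) proves a parametric lower bound of this order. Liu (2026) shows that $n^{-1/4}$ is minimax for both covariations over jump-free Itô classes with bounded, regular coefficients, and determines how price jumps slow it. Chen, Cheng, Wang and Xiong (2026) develop leverage inference for rough Volterra volatility.

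Jiang, Okhrin and Rockinger (2026) take a different route. They condition on the volatility path and test whether it is independent of the Brownian motion driving returns. The asymptotic size of their test does not depend on the volatility dynamics. However, the test addresses only zero leverage, and it gains power only as the number of windows grows.

This paper asks *how much* leverage can be certified with that kind of robustness. We embed the independence null in a nested family $\mathcal H(\theta)$, $0\le\theta<1$, which bounds the leverage correlation by $\theta$ and leaves volatility otherwise unrestricted. For a continuous local martingale observed without noise, we prove three results.

1. An explicit statistic $\underline\rho_n$ exceeds $\theta$ with probability at most $\alpha+o(1)$, uniformly over $\mathcal H(\theta)$ (Theorem 1).
2. If the variance is a regular Itô process with constant correlation $\rho\ne0$, then $\underline\rho_n=|\rho|+O_p(n^{-1/5})$ in a single window (Theorem 2).
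3. At every smooth, nondegenerate one-factor diffusion with $0<|\rho|<1$, no uniformly valid bound has a better rate (Theorem 3 and Corollary 1).

The optimal statistic leaves the attenuation bias uncorrected. The third result explains why. Under leverage, volatility can respond to part of the sampling noise in realized variance. A small negative response hides additional volatility fluctuations, so that a model with weaker leverage produces almost the same returns.

Several ingredients have earlier sources. The conditional Gaussian decomposition is that of Romano and Touzi (1997), and one-sided inference over unrestricted classes goes back to Donoho (1988). Our exponential inequality uses the method of mixtures (de la Peña, Klass and Lai, 2004). Liu's lower bounds also hide a small mean-reverting volatility shift, in his case behind price jumps. Our prices are continuous, and the shift is hidden by feedback. The proof couples the two models through the thermostat flow of Nosé (1984) and Hoover (1985), in the spirit of Burke's (1956) output theorem.

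Section 2 sets out the model. Section 3 states the hypotheses and develops the confidence bound. Section 4 establishes optimality, and Section 5 concludes. The longer proofs are in the Appendix.

## 2 Model and Background

### 2.1 Setup: process and sampling

Normalize the window to $[0,1]$. On a filtered probability space satisfying the usual conditions, the cumulative return is
$$
R_t=\int_0^t\sigma\,dW,\qquad \Lambda_t=[R]_t=\int_0^t\sigma_{t'}^2\,dt'<\infty ,
$$
where $W$ is a Brownian motion and $\sigma\ge0$ is predictable.

Let $n\ge3$, $\Delta=1/n$, $t_j=j\Delta$ and $I_j=(t_{j-1},t_j]$. For a process $Y$, write $Y_j=Y_{t_j}$ and $\Delta_jY=Y_j-Y_{j-1}$. The data are the returns $r_j=\Delta_jR$, $j\le n$. For two models $P,Q$, let $\mathrm{TV}_n(P,Q)$ be the total variation distance between the laws of their data.

### 2.2 Specialization: Itô and diffusion volatility

Coverage will need no assumption on volatility dynamics. Accuracy and optimality are assessed at the following models.

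**Assumption 1 (Regular Itô variance).** The variance $v=\sigma^2$ satisfies $dv_t=b_t\,dt+\varpi_t\,dB_t$, where $B$ is a Brownian motion with $[W,B]_t=\rho t$ for a constant $\rho\ne0$. The drift $b$ is locally bounded, and $\varpi$ is a continuous Itô process with locally bounded coefficients. Both $v$ and $\varpi$ are strictly positive and have nonrandom initial values.

**Assumption 2 (One-factor diffusion).** For independent Brownian motions $B,B'$ and a constant $0<|\rho|<1$,
$$
W=\rho B+\bar\rho B',\qquad \sigma_t=f(U_t),\qquad dU_t=\mu(U_t)\,dt+dB_t,
$$
where $\bar\rho=\sqrt{1-\rho^2}$ and $U_0$ is nonrandom. The process $U$ stays in an open interval on which $f$ and $\mu$ are smooth, $f>0$ and $f'>0$.

Assumption 2 implies Assumption 1. It covers the driftless Heston model under the Feller condition: take $U=2\sqrt v/\xi$, where $\xi$ is the volatility of variance.

## 3 Contribution

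### 3.1 The null hypotheses

**Hypothesis $\mathcal H(\theta)$ (Leverage at most $\theta$).** There are a two-dimensional $(\mathcal F_t)$-Brownian motion $(B,B')$ and a predictable process $(\rho_t)$ with $|\rho_t|\le\theta$ such that
$$
R=M+N,\qquad dM_t=\sigma_t\rho_t\,dB_t,\qquad dN_t=\sigma_t\sqrt{1-\rho_t^2}\,dB'_t,
$$
and $B'$ is independent of the $\sigma$-field $\mathcal G$ generated by the paths of $\sigma$, $\rho$ and $B$.

We also write $\mathcal H(\theta)$ for the class of such models. After adjoining an unused Brownian motion $B$, the independence null of Jiang, Okhrin and Rockinger is $\mathcal H(0)$. In general, volatility may be any nonanticipating function of $B$ and of additional independent randomness. It may be rough, discontinuous or nonstationary, and it may lack moments. It may not depend on $B'$.

Given $\mathcal G$, the returns are independent, with
$$
r_j\mid\mathcal G\sim\mathcal N\bigl(\Delta_jM,\ \Delta_j[N]\bigr).\tag{1}
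$$
For $\theta>0$ the conditional means are unknown, so neither symmetry nor studentization removes the nuisance.

### 3.2 The confidence bound and its coverage

Set $k=\lceil n^{3/5}\rceil$, $m=\lfloor n/k\rfloor$ and $h=k\Delta$. Split the first $mk$ returns into $m$ blocks of length $k$. If $j$ is the $i$-th index of block $l$, let $\omega_j=\pi(i-\frac12)/(2k)$ and
$$
\phi_{lj}=\sin\omega_j,\quad \phi_{l-1,j}=\cos\omega_j,\qquad
\chi_{lj}=-\cos\omega_j,\quad \chi_{l-1,j}=\sin\omega_j .
$$
All other weights are zero. Thus row $l\in\{0,\dots,m\}$ is supported on blocks $l$ and $l+1$, and distinct rows of equal parity have disjoint supports. These overlapping sine windows satisfy
$$
\sum_l\phi_{lj}\chi_{lj}=0,\qquad \sum_j\phi_{lj}^2\le k,\qquad \sum_j\chi_{lj}=0\ \text{ for }0<l<m.\tag{2}
$$
Define a local return, a local change in variance, and a local variance by
$$
x_l=h^{-1/2}\sum_j\phi_{lj}r_j,\qquad
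y_l=h^{-3/2}\sum_j\chi_{lj}r_j^2,\qquad
q_l=h^{-1}\sum_j\phi_{lj}^2r_j^2 .
$$

Like the realized covariation of $R$ and $R^2$, the sum $\sum_lx_ly_l$ is bilinear in returns and squared returns. By the first identity in (2), it contains no term $r_j^3$. This removes the conditional covariance between $\Delta_jN$ and $r_j^2$, which is unobservable when $\theta>0$. A similar cancellation underlies the imaginary coherency of Nolte et al. (2004).

Let $L=\lceil\sqrt m\,\rceil$. For $L+2\le l<m$, define the weight
$$
a_l=\sum_{i=l-L-1}^{l-2}y_i^2\Big/\Bigl|\sum_{i=l-L-1}^{l-2}x_iy_i\Bigr|,\qquad\text{truncated to }[m^{-1/2},m^{1/2}].
$$
Set $a_0=a_m=\sqrt m$. Set $a_l=1$ for the remaining indices and whenever the denominator vanishes. Each $a_l$ is known at the time $T_l=(l-1)^+h$ at which row $l$ begins.

Fix $\alpha\in(0,1)$, put $\varepsilon=m^{-1/2}$ and $\iota=1/\log n$, and let
$$
S_n=2\Bigl|\sum_lx_ly_l\Bigr|-\sum_l\frac{y_l^2}{a_l}
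-\varepsilon\sum_l(q_l+\iota)y_l^2-\frac{8\log(2/\alpha)+\iota}{\varepsilon}.
$$
The confidence bound is
$$
\underline\rho_n=\min\Biggl\{1,\ \Bigl(\frac{\max(S_n,0)}{\sum_la_lq_l}\Bigr)^{1/2}\Biggr\}\ \mathbf 1\Bigl\{\max_j|r_j|\le\sqrt\Delta\,\log n\Bigr\},\tag{3}
$$
with $0/0=0$. Its square resembles a penalized out-of-sample coefficient of determination for the regression of $x_l$ on $y_l$.

The penalty comes from a finite-sample inequality. Write $x_l=x_l^M+x_l^N$ according to $R=M+N$. Put
$$
\lambda_l^M=h^{-1}\sum_j\phi_{lj}^2\Delta_j[M],
$$
define $\lambda_l^N$ likewise, and let $\lambda_l=\lambda_l^M+\lambda_l^N$. Then $\lambda_l^M\le\theta^2\lambda_l$. Let $\bar y_l$ be the conditional mean of $y_l$ under (1).

**Lemma 1 (Finite-sample inequality).** *Under $\mathcal H(\theta)$, with probability at least $1-\alpha$,*
$$
2\Bigl|\sum_l(x_l^My_l+x_l^N\bar y_l)\Bigr|
\le\theta^2\sum_la_l\lambda_l+\sum_l\frac{y_l^2}{a_l}
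+\varepsilon\sum_l(\lambda_l^My_l^2+\lambda_l^N\bar y_l^2)+\frac{8\log(2/\alpha)}{\varepsilon}.
$$

Replacing the latent quantities by realized ones gives the coverage result.

**Theorem 1 (Uniform coverage).** *There is an absolute constant $C$ such that, for all $n\ge3$, $\alpha\in(0,1)$ and $\theta\in[0,1)$,*
$$
\sup_{Q\in\mathcal H(\theta)}Q(\underline\rho_n>\theta)\le\alpha+\frac{C\,n^{-1/50}\log n}{\sqrt{1-\theta^2}} .
$$
*For models with $\sigma^2\le\Gamma$, where $\Gamma\ge1$ need not be known, the remainder may be replaced by $C\Gamma^4n^{-1/5}\log^2n$.*

The remainders and the penalty are not optimized, and the bound may be quite conservative in moderate samples.

*Remark 1 (Drift).* Add a drift $\pi_t\sigma_t\sqrt{1-\rho_t^2}$ to $R$. Suppose that $\pi_t$ is predictable for the filtration of $(\sigma,\rho,B,B')$ and that $\int_0^1\pi_t^2dt\le\Pi$ for a constant $\Pi$. Girsanov's theorem, applied to $B'$ conditionally on $\mathcal G$, gives an equivalent model $Q\in\mathcal H(\theta)$ with $\mathbb E_Q(dP/dQ)^2\le e^{\Pi}$. By Cauchy–Schwarz,
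$$
P(\underline\rho_n>\theta)\le e^{\Pi/2}(\alpha+o(1))^{1/2}.
$$
A known $\Pi$ can therefore be accommodated by lowering $\alpha$.

### 3.3 Accuracy from a single window

**Theorem 2 (Accuracy).** *Under Assumption 1, for every fixed $\alpha\in(0,1)$,*
$$
\underline\rho_n=|\rho|+O_p(n^{-1/5}).
$$

Under Assumption 1, the test that rejects $\mathcal H(\theta_n)$ when $\underline\rho_n>\theta_n$ is therefore consistent whenever $n^{1/5}(|\rho|-\theta_n)\to\infty$. This includes the independence null, with no aggregation across windows. Under Assumption 2, Theorems 1 and 2 also show that $|\rho|$ is the smallest $\theta$ for which the law of $R$ has a representation in $\mathcal H(\theta)$.

*Remark 2 (The rate).* With $m$ blocks, the sampling error is of order $m^{-1/2}$. Noise in realized variance inflates $\sum_ly_l^2$ by a relative amount of order $m^2/n$, which is the attenuation bias. The two balance at $m\asymp n^{2/5}$. Bias-corrected methods take $m\asymp n^{1/2}$ instead.

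## 4 Optimality of the Rate

### 4.1 A lower bound at each diffusion model

**Theorem 3 (Weaker leverage generates almost the same returns).** *Let $P$ satisfy Assumption 2, and let $\tau\in(0,1)$. There are $c_0>0$ and, for large $n$, models*
$$
Q_n\in\mathcal H(\theta_n),\qquad \theta_n=|\rho|-c_0n^{-1/5},
$$
*such that $\limsup_n\mathrm{TV}_n(P,Q_n)\le\tau$. Their volatilities take values in one compact subset of $(0,\infty)$.*

For a statistic $\ell_n$ used as a lower confidence bound, define its worst-case noncoverage by
$$
\mathrm{err}_n(\ell_n)=\sup_{\theta\le|\rho|}\ \sup_{Q\in\mathcal H(\theta)}Q(\ell_n>\theta).
$$

**Corollary 1 (The optimal rate is $n^{-1/5}$).** *Let $P$ satisfy Assumption 2.*

*(i) If $\limsup_n\mathrm{err}_n(\ell_n)\le\alpha$, then for every $\tau\in(0,1)$ there is $c_0>0$ with*
$$
\liminf_nP\bigl(\ell_n\le|\rho|-c_0n^{-1/5}\bigr)\ge1-\alpha-\tau .
$$

*(ii) If $\ell_n=|\rho|+o_p(n^{-1/5})$ under $P$, then $\mathrm{err}_n(\ell_n)\to1$.*

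*Proof.* By Theorem 3, the probabilities of $\{\ell_n>\theta_n\}$ under $P$ and $Q_n$ differ by at most $\tau+o(1)$. This gives (i). In (ii), the probability under $P$ tends to one and $\tau$ is arbitrary. ∎

By Theorems 1 and 2, the bound (3) attains the rate in (i).

### 4.2 The least favourable volatility

Choose a compact interval that contains the path of $U$ with probability at least $1-\tau/2$. Modify $f$ and $\mu$ outside it so that they and their derivatives are bounded on $\mathbb R$ and $\inf f>0$. This changes $P$ by at most $\tau/2$ in total variation. From now on $P$ denotes the modified model.

Put
$$
c=\frac{|\rho|}{\theta_n},\qquad \gamma=c^2-1,\qquad g=\frac{f'}{\theta_n^2f},\qquad A=1+\frac{8}{\rho^2}\sup\Bigl|\frac{f'}f\Bigr|,
$$
$$
\bar g=\sqrt{A^2-2g^2},\qquad s^2=\frac{\sqrt{\gamma\Delta}}{A},\qquad \delta=A^2s^2 .
$$
For large $n$ we have $|g|\le A/2$, so $g$ and $\bar g$ are uniformly bounded and Lipschitz. Also $\gamma\sim2c_0n^{-1/5}/|\rho|$ and $s\asymp n^{-3/10}$.

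Let $\eta=(\eta_0,\dots,\eta_n)$ be independent standard normals. Given a continuous driver $V$ with $V_0=0$, set $\hat u_j=\Delta_jV/(c\sqrt\Delta)$ and $w_0=s\eta_0$, and define
$$
\begin{aligned}
dU_t&=\mu(U_t)\,dt+dV_t,\\
w_j&=(1-\delta)w_{j-1}+s^2\bigl\{g(U_{j-1})(1-\hat u_j^2)+\bar g(U_{j-1})\eta_j\bigr\},\\
\sigma_t&=f(U_t+w_{j-1}),\qquad t\in I_j .
\end{aligned}\tag{4}
$$
The model $Q_n$ is $R=\int\sigma\,dW$ with
$$
V=cB,\qquad W=(\rho/c)B+\sqrt{1-\theta_n^2}\,B',
$$
where $B,B',\eta$ are independent. Its volatility is a nonanticipating function of $(B,\eta)$, so $Q_n\in\mathcal H(\theta_n)$.

The factor $c$ raises the volatility of volatility while keeping $[W,V]_t=\rho t$. The feedback $w$, driven by squared shocks, is designed to conceal this increase.

*Remark 3 (Regularity of $Q_n$).* The innovations of $w$ are martingale differences of order $s^2$. Hence $\|w_j\|_p\le C_ps$ and $\|w_j-w_i\|_p\le C_p\sqrt{\gamma|t_j-t_i|}$. It follows that $\|\sigma_t-\sigma_{t'}\|_p\le C_p(|t-t'|+\Delta)^{1/2}$ uniformly in $n$. Bounded volatility with Brownian-size increments therefore does not restore the rate $n^{-1/4}$. There is no conflict with results for Itô classes with bounded coefficients, because $w$ has small jumps and a mean-reverting drift of order $n^{1/10}$.

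## 5 Conclusion

For a continuous local martingale price observed without noise, conditioning on volatility supports inference on the strength of leverage. One window yields a lower confidence bound whose asymptotic coverage is uniform over all volatility processes in $\mathcal H(\theta)$. At smooth, nondegenerate one-factor diffusions with $0<|\rho|<1$, the best possible accuracy of such a bound is $n^{-1/5}$, and it is attained without correcting the attenuation bias.

Rough volatility is included in the coverage theorem, but we have not determined the attainable accuracy there. That question, the exact constant, and the effects of price jumps and microstructure noise are left open.

## A Appendix

We write $X=\mathcal O(b_n)$ if $\|X\|_p\le C_pb_n$ for every finite $p$, uniformly in large $n$ and in all time indices. We write $\mathcal M(b_n)$ for a martingale difference that is $\mathcal O(b_n)$.

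### A.i Proofs for Section 3.2: coverage

**Proof of Lemma 1.** The variable $x_l^M$ is the terminal value of a continuous local martingale started at $T_l$, with quadratic variation $\lambda_l^M$. Hence, for every real $z$,
$$
\mathbb E\bigl[\exp(zx_l^M-z^2\lambda_l^M/2)\mid\mathcal F_{T_l}\bigr]\le1.
$$
Integrate $z$ against $\mathcal N(0,\varepsilon a_l)$ and use $(1+x)^{-1/2}\ge e^{-x/2}$. This gives
$$
\mathbb E\bigl[e^{\varepsilon Y_l/2}\mid\mathcal F_{T_l}\bigr]\le1,\qquad
Y_l=\frac{a_l(x_l^M)^2}{1+\varepsilon a_l\lambda_l^M}-a_l\lambda_l^M .
$$
Rows of equal parity are disjoint. So $\mathbb E\exp(\frac\varepsilon2\sum Y_l)\le1$ when the sum runs over even $l$, and also when it runs over odd $l$.

Given $\mathcal G$, the sum $\Xi=\sum_lx_l^N\bar y_l$ is centered Gaussian. Its variance is at most $2\sum_l\lambda_l^N\bar y_l^2$, since each return enters at most two rows. Therefore
$$
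\mathbb E\exp\Bigl(\pm\frac\varepsilon2\,\Xi-\frac{\varepsilon^2}4\sum_l\lambda_l^N\bar y_l^2\Bigr)\le1 .
$$
Hölder's inequality with exponents $4,4,2$ combines the three bounds into
$$
\mathbb E\exp\Bigl\{\frac\varepsilon8\Bigl(\sum_lY_l\pm2\Xi-\varepsilon\sum_l\lambda_l^N\bar y_l^2\Bigr)\Bigr\}\le1 .
$$
By Markov's inequality for each sign, with probability at least $1-\alpha$,
$$
\sum_lY_l+2|\Xi|\le\varepsilon\sum_l\lambda_l^N\bar y_l^2+8\varepsilon^{-1}\log(2/\alpha).
$$
The inequality of arithmetic and geometric means gives
$$
2|x_l^My_l|\le Y_l+a_l\lambda_l^M+y_l^2/a_l+\varepsilon\lambda_l^My_l^2.
$$
Sum over $l$ and use $\lambda_l^M\le\theta^2\lambda_l$. ∎

**Proof of Theorem 1.**

*Step 1: bounded variance increments.* Suppose that $\Delta_j\Lambda\le\Gamma\Delta$ for all $j$, with $\Gamma\ge1$. Then $\lambda_l\le\Gamma$ by (2). The Burkholder–Davis–Gundy inequality gives $\|r_j\|_8\le C\sqrt{\Gamma\Delta}$ and $\|x_l^N\|_4\le C\sqrt\Gamma$. Note that $m/k\le(hk)^{-1}\le n^{-1/5}$.

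By (1), $d_l=y_l-\bar y_l$ is a sum of at most $2k$ conditionally independent centered terms. Burkholder's inequality gives
$$
\|d_l\|_4\le Ch^{-3/2}\sqrt k\,\Gamma\Delta\le C\Gamma n^{-1/10}.\tag{5}
$$
By (1) and the first identity in (2),
$$
\mathbb E\Bigl[\sum_lx_l^Nd_l\Bigm|\mathcal G\Bigr]
=h^{-2}\sum_j\Bigl(\sum_l\phi_{lj}\chi_{lj}\Bigr)\operatorname{Cov}(\Delta_jN,r_j^2\mid\mathcal G)=0 .
$$
Summands whose indices differ by at least two are conditionally independent. Hence
$$
\mathbb E\Bigl(\sum_lx_l^Nd_l\Bigr)^2\le3\sum_l\|x_l^N\|_4^2\|d_l\|_4^2\le C\Gamma^3mn^{-1/5}.\tag{6}
$$
The variables $r_j^2-\Delta_j\Lambda$ are martingale differences, and $a_l\le\sqrt m$ is known at $T_l$. Thus
$$
\mathbb E(q_l-\lambda_l)^2\le\frac{C\Gamma^2}k,\qquad
\mathbb E\Bigl(\sum_la_l(q_l-\lambda_l)\Bigr)^2\le\frac{C\Gamma^2m^2}k .\tag{7}
$$

By (5)–(7) and Markov's inequality, outside an event of probability $C\Gamma^4\iota^{-2}n^{-1/5}$ we have $\max_l|q_l-\lambda_l|\le\iota/2$, and each of
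$$
2\Bigl|\sum_lx_l^Nd_l\Bigr|,\qquad \Bigl|\sum_la_l(q_l-\lambda_l)\Bigr|,\qquad \frac{3\varepsilon\Gamma^2}{\iota}\sum_ld_l^2
$$
is at most $\iota/(3\varepsilon)$. Expanding $\bar y_l^2=(y_l-d_l)^2$ also gives
$$
\lambda_l^My_l^2+\lambda_l^N\bar y_l^2\le(\lambda_l+\iota/2)y_l^2+3\Gamma^2\iota^{-1}d_l^2 .
$$
Insert these bounds into Lemma 1. We obtain $S_n\le\theta^2\sum_la_lq_l$, and hence $\underline\rho_n\le\theta$, with probability at least $1-\alpha-C\Gamma^4n^{-1/5}\log^2n$. This proves the second assertion.

*Step 2: arbitrary volatility.* Take $\Gamma=n^{1/25}$ and let $\mathcal E=\{\max_j\Delta_j\Lambda\le\Gamma\Delta\}\in\mathcal G$. Set $\sigma$ to zero after the first time at which the variance accumulated within a sampling interval exceeds $\Gamma\Delta$. This stopping time depends only on $\sigma$, so the stopped model lies in $\mathcal H(\theta)$. It satisfies the condition of Step 1 and agrees with the original model on $\mathcal E$. Therefore
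$$
Q(\underline\rho_n>\theta,\ \mathcal E)\le\alpha+Cn^{-1/25}\log^2n .
$$

On $\mathcal E^c$, take the first index $j$ with $\Delta_j\Lambda>\Gamma\Delta$. It is $\mathcal G$-measurable, and $r_j$ is conditionally Gaussian with variance at least $(1-\theta^2)\Gamma\Delta$. Bounding its density and using the indicator in (3), we get
$$
Q(\underline\rho_n>\theta,\ \mathcal E^c)\le\frac{\log n}{\sqrt{(1-\theta^2)\Gamma}} .
$$
Adding the two bounds completes the proof. ∎

### A.ii Proof of Theorem 2: accuracy

Localize so that $v,1/v,\varpi,1/\varpi,b$ and the coefficients of $\varpi$ are bounded up to a stopping time. After that time, set $b=0$ and keep $\varpi/v$ constant, so that $v$ continues as a geometric Brownian motion. We may thus assume that all these processes are $\mathcal O(1)$. Note that $\sqrt h\asymp m^{-1/2}\asymp n^{-1/5}$.

*Step 1: conditional moments.* Fix $0<l<m$. Let $\varphi(t)=\sin\{\pi(t-T_l)/(2h)\}$ on $[T_l,T_l+2h]$. Then $\phi_{lj}$ and $\chi_{lj}$ are the values of $\varphi$ and $-(2h/\pi)\varphi'$ at the midpoint of $I_j$. Write $\sigma_{(l)}=\sigma_{T_l}$ and $\kappa_l=(2/\pi)\varpi_{T_l}$, and set
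$$
\xi_l=h^{-1/2}\!\int\varphi\,dW,\qquad \xi_l'=h^{-1/2}\!\int\varphi\,dB,\qquad
\xi_l''=h^{-3/2}\sum_j\chi_{lj}\{(\Delta_jW)^2-\Delta\}.
$$
This triple is independent of $\mathcal F_{T_l}$. The first two variables are standard normal with correlation $\rho$. The third is $\mathcal O(n^{-1/10})$. It is uncorrelated with the others because it is even in the Brownian increments.

By the last identity in (2) and integration by parts,
$$
h^{-3/2}\sum_j\chi_{lj}\Delta_j\Lambda
=h^{-3/2}\sum_j\chi_{lj}\int_{I_j}(v_t-v_{T_l})\,dt
=\frac2{\pi\sqrt h}\int\varphi\,dv+\mathcal O(k^{-1}).
$$
Within row $l$, we also have
$$
r_j^2-\Delta_j\Lambda=\sigma_{(l)}^2\{(\Delta_jW)^2-\Delta\}+\mathcal M(\Delta\sqrt h).
$$
Freezing the coefficients at $T_l$ therefore gives, up to errors $\mathcal O(n^{-1/5})$,
$$
x_l=\sigma_{(l)}\xi_l,\qquad y_l=\kappa_l\xi_l'+\sigma_{(l)}^2\xi_l'',\qquad q_l=\sigma_{(l)}^2 .
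$$
All three are $\mathcal O(1)$, and
$$
\mathbb E\bigl[(x_ly_l,\ y_l^2,\ q_l)\mid\mathcal F_{T_l}\bigr]
=\bigl(\rho\sigma_{(l)}\kappa_l,\ \kappa_l^2,\ \sigma_{(l)}^2\bigr)+\mathcal O(n^{-1/5}).\tag{8}
$$
After conditional centering, the even terms and the odd terms each form a martingale difference sequence.

*Step 2: the weights.* Let $L+2\le l<m$ and $a_l^*=\kappa_l/(|\rho|\sigma_{(l)})$. Divide the two sums defining $a_l$ by $L$. By (8) and Burkholder's inequality, the resulting averages differ from $\kappa_l^2$ and $\rho\sigma_{(l)}\kappa_l$ by
$$
\mathcal O\bigl(L^{-1/2}+\sqrt{Lh}+n^{-1/5}\bigr)=\mathcal O(n^{-1/10}).
$$
The probability that either relative error exceeds $1/2$, or that truncation occurs, decays faster than every power of $n$. Since $a_l$ and $1/a_l$ never exceed $\sqrt m$, it follows that
$$
a_l-a_l^*=\mathcal O(n^{-1/10}),\qquad a_l+1/a_l=\mathcal O(1).
$$

*Step 3: conclusion.* Let $X_l=2\operatorname{sign}(\rho)x_ly_l-y_l^2/a_l-\rho^2a_lq_l$. For $L+2\le l<m$, equation (8) gives
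$$
\mathbb E[X_l\mid\mathcal F_{T_l}]=-\rho^2\sigma_{(l)}^2\frac{(a_l-a_l^*)^2}{a_l}+\mathcal O(n^{-1/5})=\mathcal O(n^{-1/5}).
$$
These $X_l$ therefore sum to $\mathcal O(\sqrt m)$. The first $L+1$ interior terms contribute $\mathcal O(L)$. For $l\in\{0,m\}$ we have $x_l,q_l=\mathcal O(1)$, $y_l=\mathcal O(\sqrt m)$ and $a_l=\sqrt m$, so $X_l=\mathcal O(\sqrt m)$. The last two terms of $S_n$ are $\mathcal O(\sqrt m)$ as well.

By (8), $\sum_lx_ly_l$ has the sign of $\rho$ with probability tending to one. Hence
$$
S_n=\rho^2\sum_la_lq_l+O_p(\sqrt m),\qquad
\frac1m\sum_la_lq_l\ \xrightarrow{p}\ \frac2{\pi|\rho|}\int_0^1\sigma_t\varpi_t\,dt>0 .
$$
Finally, $\max_j|r_j|=O_p(\sqrt{\Delta\log n})$ because $\sigma$ has bounded paths. The indicator in (3) thus equals one with probability tending to one, and the theorem follows. ∎

### A.iii Proof of Theorem 3: optimality

We use the notation of Section 4.2. Take $n$ so large that $\sqrt\Delta\le s\le\Delta^{1/4}$, $\delta<1/2$ and $6\gamma\le\bar\rho^2$. Constants in $\mathcal O$ and $\mathcal M$ may depend on $c_0$.

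The Burkholder and Minkowski inequalities give the following bound. If $X_0=0$ and $0<a\le1$, then
$$
X_j=(1-a)X_{j-1}+\mathcal M(b)+\mathcal O(b')\quad\Longrightarrow\quad X_j=\mathcal O\bigl(b/\sqrt a+b'/a\bigr).\tag{9}
$$

We first replace $Q_n$ by a nearby model $\widetilde Q_n$. We then couple $\widetilde Q_n$ with $P$.

*Step 1: changing the volatility driver.* Let $(\beta,\widetilde G,H)$ be a three-dimensional Brownian motion in a filtration in which $\eta$ is known at time zero. Let $D$ be adapted and absolutely continuous, with $D_0=0$. Define $\nu$ by $\nu_0=0$ and
$$
d\nu_t=-\frac\delta\Delta\,\nu_{j-1}\,dt+\sqrt\gamma\,dH_t,\qquad t\in I_j .
$$
Let $\widetilde Q_n$ be the model (4) with $V=\beta+\nu+D$ and $W=\rho\beta+\bar\rho\widetilde G$. We claim that
$$
\mathrm{TV}_n(Q_n,\widetilde Q_n)\le\frac{3\gamma\sqrt{n\delta}}{2\bar\rho^2}+\frac1{2\bar\rho}\Bigl(\mathbb E\int_0^1\dot D_t^2\,dt\Bigr)^{1/2}.\tag{10}
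$$

In both models, the returns are limits in probability of the same Riemann sums, which are functions of $(W,V,\eta)$. It suffices to compare the laws of this triple. Under $Q_n$, the process $V-\rho W$ is a Brownian motion with variance rate $\bar\rho^2+\gamma$, independent of $(W,\eta)$. Under $\widetilde Q_n$,
$$
V-\rho W=\bar\rho\,(W'+D/\bar\rho)+\nu,\qquad W'=\bar\rho\beta-\rho\widetilde G ,
$$
and $(W,W',H)$ is a Brownian motion.

The law of a Brownian motion with an added adapted drift $b_t$ has relative entropy at most $\frac12\mathbb E\int|b_t|^2dt$ with respect to Wiener measure (Lehec, 2013, Proposition 1). Apply this conditionally on $\eta$. By Pinsker's inequality, removing $D$ costs at most the second term of (10).

When $D=0$, the process $\bar\rho W'+\nu$ is independent of $(W,\eta)$. Its bridges over the intervals $I_j$ have the required law and are independent of its increments. The increments, divided by $\sqrt\Delta$, are centered Gaussian with covariance
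$$
\bar\rho^2I+\gamma(I-F)(I-F)^\top,\qquad F_{ji}=\delta(1-\delta)^{j-1-i}\mathbf 1_{\{i<j\}} .
$$
Here $\|F\|_{\mathrm{op}}\le1$ and $\|F\|_{\mathrm{HS}}^2\le n\delta$. The covariance therefore equals $(\bar\rho^2+\gamma)(I+F')$, with $\|F'\|_{\mathrm{op}}\le1/2$ and $\|F'\|_{\mathrm{HS}}\le3\gamma\sqrt{n\delta}/\bar\rho^2$. The relative entropy with respect to the required law is
$$
\tfrac12\{\operatorname{tr}F'-\log\det(I+F')\}\le\tfrac12\|F'\|_{\mathrm{HS}}^2.
$$
Pinsker's inequality completes the proof of (10).

*Step 2: a flow that preserves Gaussian measure.* Let $\Psi_t$ be the Nosé–Hoover flow
$$
\dot z=1-u^2,\qquad \dot u=zu .
$$
Since $\frac d{dt}(z^2+u^2)=2z$, the flow is global and $|\Psi_t(z,u)|\le|(z,u)|+|t|$. The vector field $e^{-(z^2+u^2)/2}(1-u^2,\ zu)$ has zero divergence, so $\Psi_t$ preserves $\mathcal N(0,I_2)$. For standard normal inputs and $|t|\le Cs$, Taylor's formula gives
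$$
\Psi_t(z,u)=\bigl(z+t(1-u^2)-t^2zu^2+\mathcal O(s^3),\ \ u+tzu+\mathcal O(s^2)\bigr).\tag{11}
$$

*Step 3: constructing a copy of $P$.* Take independent Brownian motions $\beta,G,H,G'$, independent of $\eta$. Martingale differences below refer to the filtration generated by these motions, with $\eta_j$ revealed at $t_j$. Put
$$
Z=(\beta,G,H)^\top,\quad \zeta_j=\frac{\Delta_jZ}{\sqrt\Delta},\quad
\mathbf e=\frac{(1,0,\sqrt\gamma)^\top}{c},\quad u_j=\mathbf e^\top\zeta_j .
$$
The vector $\mathbf e$ has unit length. With $\epsilon_0=\frac12\bar\rho\inf f$, define the functions
$$
\psi=\sqrt{\bar\rho^2f^2-\epsilon_0^2},\quad \mathbf p=(\rho f,\psi,0)^\top,\quad
\mathbf d=\mathbf p'-g\,\mathbf e\mathbf e^\top\mathbf p,\quad
\Omega=\frac{\mathbf p\mathbf d^\top-\mathbf d\mathbf p^\top}{|\mathbf p|^2}.
$$
We have $|\mathbf p|^2=f^2-\epsilon_0^2$ and $(\mathbf e^\top\mathbf p)^2=\theta_n^2f^2$. The choice of $g$ therefore gives $\mathbf p^\top\mathbf d=ff'-g\theta_n^2f^2=0$. The matrix $\Omega$ is bounded and antisymmetric, and
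$$
\mathbf p^\top(g\,\mathbf e\mathbf e^\top+\Omega)=(\mathbf p')^\top .\tag{12}
$$

Start from $z_0=\eta_0$, $Z_0^*=0$ and $U_0^*=U_0$. At step $j$, evaluate $g,\bar g,\Omega$ at $U_{j-1}^*$ and set
$$
\begin{aligned}
(z_j',u_j')&=\Psi_{sg}(z_{j-1},u_j),\\
\zeta_j^*&=\exp(sz_j'\Omega)\{\zeta_j+(u_j'-u_j)\mathbf e\},\\
z_j&=(1-2\delta+2s^2g^2)^{1/2}z_j'+sA\,\zeta_{j,3}^*+s\bar g\,\eta_j .
\end{aligned}\tag{13}
$$
Extend $Z^*=(\beta^*,G^*,H^*)^\top$ and $U^*$ over $I_j$ by
$$
Z_t^*-Z_{j-1}^*=Z_t-Z_{j-1}+\frac{t-t_{j-1}}{\sqrt\Delta}(\zeta_j^*-\zeta_j),\qquad
dU_t^*=\mu(U_t^*)\,dt+d\beta_t^* .\tag{14}
$$
Thus $Z^*$ has increments $\sqrt\Delta\,\zeta_j^*$ and the same bridges as $Z$.

We claim that $(\beta^*,G^*)$ is exactly a two-dimensional Brownian motion in its own filtration $(\mathcal F_t^*)$, and that $z_j$ is standard normal and independent of $\mathcal F_{t_j}^*$.

Assume this up to step $j-1$ and condition on $\mathcal F_{t_{j-1}}^*$. The coefficients in (13) are then fixed. The vector $(z_{j-1},\zeta_j,\eta_j)$ is standard normal and independent of the bridge on $I_j$. The flow, acting on $z_{j-1}$ and the $\mathbf e$-coordinate of $\zeta_j$, preserves this law by Step 2. So does the rotation, as one sees by conditioning on $z_j'$. Hence $(z_j',\zeta_j^*,\eta_j)$ is again standard normal and independent of the bridge.

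The squared coefficients in the last line of (13) sum to one. Thus $z_j$ is standard normal and independent of $(\zeta_{j,1}^*,\zeta_{j,2}^*)$ and the bridge. This proves the claim.

In particular, all the normal variables in (13) are $\mathcal O(1)$. By (11),
$$
\zeta_j^*-\zeta_j=sz_{j-1}(g\,\mathbf e\mathbf e^\top+\Omega)\zeta_j+\mathcal O(s^2)=\mathcal M(s)+\mathcal O(s^2).\tag{15}
$$
Together with (12), this yields
$$
\mathbf p(U_{j-1}^*)^\top\zeta_j^*=\mathbf p(U_{j-1}^*+sz_{j-1})^\top\zeta_j+\mathcal O(s^2).\tag{16}
$$
The square root in (13) is $1-\delta+s^2g^2+\mathcal O(s^4)$, and $s^2g^2z_{j-1}(1-u_j^2)=\mathcal M(s^2)$. So (11) and (15) also give
$$
sz_j=(1-\delta)sz_{j-1}+s^2\{g(1-u_j^2)+A\zeta_{j,3}+\bar g\eta_j\}+\mathcal M(s^3)+\mathcal O(s^4).\tag{17}
$$

*Step 4: comparing the volatilities.* On the same space, build $\nu$ from $H$ as in Step 1. Run (4) with $V=\beta+\nu+D$, where $D$ is defined recursively by
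$$
\dot D_t=-E_{j-1}/\sqrt\Delta\quad(t\in I_j),\qquad E_j=U_j-\nu_j-U_j^* .
$$
Since $\sqrt{\gamma\Delta}=As^2$,
$$
\nu_j=(1-\delta)\nu_{j-1}+As^2\zeta_{j,3},\tag{18}
$$
and (9) gives $\nu_j=\mathcal O(s)$. Moreover,
$$
E_j=(1-\sqrt\Delta)E_{j-1}+\sqrt\Delta\,(\zeta_{j,1}-\zeta_{j,1}^*)+\int_{I_j}\{\mu(U_t)-\mu(U_t^*)\}\,dt .
$$
As $\mu$ is bounded, (9) and (15) first give $E_j=\mathcal O(\sqrt\Delta)$. Consequently $U_t-U_t^*=\mathcal O(s)$ for all $t$, and the integral is $\mathcal O(\Delta s)$. A second application of (9) gives
$$
E_j=\mathcal O(s\Delta^{1/4}),\qquad \mathbb E\int_0^1\dot D_t^2\,dt=O(s^2\sqrt n)=O(n^{-1/10}).\tag{19}
$$

Next,
$$
\hat u_j-u_j=-c^{-1}\bigl(A\sqrt\gamma\,\nu_{j-1}+E_{j-1}\bigr)
$$
is known at $t_{j-1}$ and is $\mathcal O(s)$. Hence $\hat u_j^2-u_j^2=\mathcal M(s)+\mathcal O(s^2)$.

In the recursion for $w$ in (4), replace $\hat u_j$ by $u_j$, and then $U_{j-1}$ by $U_{j-1}^*$. Since $g$ and $\bar g$ are Lipschitz, the total error is $\mathcal M(s^3)+\mathcal O(s^4)$. Adding (18) shows that $\nu_j+w_j$ satisfies the same recursion (17) as $sz_j$, up to errors of this form. The initial values agree. By (9), $\nu_j+w_j-sz_j=\mathcal O(s^2)$, and therefore
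$$
U_j+w_j=U_j^*+sz_j+\mathcal O(s\Delta^{1/4}).\tag{20}
$$

*Step 5: comparing the returns.* Define
$$
\tilde r_j=\int_{I_j}\mathbf p(U_t+w_{j-1})^\top dZ_t,\qquad
r_j^*=\int_{I_j}\mathbf p(U_t^*)^\top dZ_t^* .
$$
The second integral involves only $(\beta^*,G^*)$ and is taken in $(\mathcal F_t^*)$. The pair $(\tilde r,r^*)$ is a function of $(Z,\eta)$, so it is independent of $G'$.

On $I_j$, set
$$
d\widetilde G_t=\frac{\psi(U_t+w_{j-1})\,dG_t+\epsilon_0\,dG_t'}{\bar\rho\sigma_t}.
$$
By Lévy's characterization, $(\beta,\widetilde G,H)$ is a Brownian motion, also when $\eta$ is revealed at time zero. Hence $(\tilde r_j+\epsilon_0\Delta_jG')_j$ are the returns of $\widetilde Q_n$. By Step 3 and the same argument, $(r_j^*+\epsilon_0\Delta_jG')_j$ has the law of the returns under $P$.

Condition on $(\tilde r,r^*)$ and compare two Gaussian vectors with the common covariance $\epsilon_0^2\Delta I$. This gives
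$$
\mathrm{TV}_n(\widetilde Q_n,P)\le\frac{\mathbb E|\tilde r-r^*|}{\epsilon_0\sqrt\Delta},\tag{21}
$$
where $|\cdot|$ is the Euclidean norm.

For $t\in I_j$,
$$
U_t-U_{j-1}=\beta_t-\beta_{j-1}+\mathcal O(s^2),\qquad U_t^*-U_{j-1}^*=\beta_t^*-\beta_{j-1}^*+\mathcal O(\Delta).
$$
Let $\mathbf K_j=\int_{I_j}(\beta_t-\beta_{j-1})\,d(\beta_t,G_t,0)^\top$, and define $\mathbf K_j^*$ likewise. Taylor's formula, (20) and the Burkholder–Davis–Gundy inequality, each integral being estimated in its own filtration, give
$$
\begin{aligned}
\tilde r_j&=\sqrt\Delta\,\mathbf p(U_{j-1}+w_{j-1})^\top\zeta_j+\mathbf p'(U_{j-1}^*)^\top\mathbf K_j+\mathcal O(\sqrt\Delta\,s^2),\\
r_j^*&=\sqrt\Delta\,\mathbf p(U_{j-1}^*)^\top\zeta_j^*+\mathbf p'(U_{j-1}^*)^\top\mathbf K_j^*+\mathcal O(\sqrt\Delta\,s^2).
\end{aligned}
$$

Both iterated integrals are limits in probability of left Riemann sums. By (14) and (15), the underlying path increments on $I_j$ differ by a linear function of size $\mathcal O(\sqrt\Delta\,s)$. Expanding the sums expresses $\mathbf K_j^*-\mathbf K_j$ through Riemann–Stieltjes integrals, each containing this linear function. Hence $\mathbf K_j^*-\mathbf K_j=\mathcal O(\Delta s)$.

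Equations (16) and (20) now show that $\tilde r_j-r_j^*=\mathcal O(s\Delta^{3/4})$. By (21),
$$
\mathrm{TV}_n(\widetilde Q_n,P)=O(sn^{1/4})=O(n^{-1/20}).
$$
Combine this with (10) and (19). Since $n\delta=A\sqrt{n\gamma}$,
$$
\limsup_n\mathrm{TV}_n(Q_n,P)\le\frac{3\sqrt A}{2\bar\rho^2}\lim_n(n\gamma^5)^{1/4}
=\frac{3\sqrt A}{2\bar\rho^2}\Bigl(\frac{2c_0}{|\rho|}\Bigr)^{5/4}.
$$
The constant $A$ does not depend on $c_0$. Choose $c_0$ so that the right-hand side is at most $\tau/2$, and add the localization error $\tau/2$ from Section 4.2. ∎
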